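# STOCHASTIC GLOBAL OPTIMIZATION: THE EXACT CRITICAL DISTANCE FOR SINGLE LINKAGE CLUSTERING

Claude

*Autonomous unpublished manuscript*

The Single Linkage method is analyzed for twice continuously differentiable functions with finitely many stationary points in a convex body. For nonincreasing critical distances, convergence of an explicit series implies that only finitely many local searches are started, with probability 1. Divergence implies the opposite, under a nondegeneracy condition which in dimension $n\ge2$ holds whenever the tolerances of the method are small. For $n\ge 2$, the classical sufficient condition $\sigma>4$ is thereby replaced by the sharp condition $\sigma>2-2/n$.

*Key words:* Global optimization, clustering, random geometric graphs, series test.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, and suppose that its *global minimum* is sought in a convex body $S$ containing finitely many stationary points. In each iteration, the *Single Linkage* method of Rinnooy Kan and Timmer (1987a) adds $N$ uniform points to a sample and retains the fraction $\gamma$ with the smallest function values. It links retained points that lie within a *critical distance* $r_k$ of each other, and starts at most one local search per cluster. A small critical distance separates neighbouring valleys early, but it also creates spurious clusters, each of which costs a search. We ask how small it may be.

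Let $\theta$ be the volume of the unit ball, and put

$$\lambda_k=kN\theta r_k^n/\operatorname{vol}(S). \tag{1}$$

For $\lambda_k=\sigma\log kN$, Theorem 8 of Rinnooy Kan and Timmer (1987a) shows that the probability of a search in iteration $k$ tends to 0 if $\sigma>2$, and that the total number of searches is almost surely finite if $\sigma>4$. We replace both conditions by exact ones. They are expressed through

$$\mu_k=\begin{cases}\left(\dfrac{kN}{\log kN}\right)^{1-1/n}e^{-\lambda_k/2}+kNe^{-\lambda_k}&(n\ge2),\\[2mm] kNe^{-\lambda_k/2}&(n=1).\end{cases} \tag{2}$$

The probability of a search tends to 0 if and only if $\mu_k\to0$. For nonincreasing $r_k$, the total number of searches is almost surely finite or almost surely infinite according as

$$\sum_k\frac{\log k}{k}\,\mu_k \tag{3}$$

converges or diverges. Sufficiency needs no assumption beyond those of the original theorem. Necessity requires that the surface on which $f$ equals its $\gamma$-quantile enters the interior of the region where searches are always allowed. For $n\ge2$ this is automatic when the two tolerances of the method are small. The critical value of $\sigma$ is then $2-2/n$ for $n\ge2$, and 2 for $n=1$. At the critical value, an added term $\beta\log\log kN$ gives finitely many searches precisely when $\beta>2+2/n$.

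Later work in optimization has mostly concerned other starting rules. The bounds 2 and 4 reappear for Multi Level Single Linkage (Rinnooy Kan and Timmer, 1987b). Locatelli (1998) weakened the assumptions for a nonmonotonic variant of that method, and Locatelli and Schoen (1999) studied a family of acceptance/rejection rules. Larson and Wild (2018) and Jaiswal and Larson (2021) extended the multi level method to parallel and noisy computation.

The closest results come from the theory of *random geometric graphs*. For a uniform sample in a fixed, smoothly bounded domain with $n\ge2$, Penrose (1999) proved a strong law for the connectivity threshold, and the constant $2-2/n$ is his. Penrose and Yang (2024, 2025) found the limit distribution of that threshold and the mean number of superfluous components, which has the form (2). We borrow from this work the principle that isolated points dominate, and the division of components according to their diameter.

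These theorems do not apply directly here, because the reduced sample fills a level set that depends on the sample, moves in every iteration, and need not be smooth. Moreover, neither a first order strong law nor a limit distribution yields (3). For $n\ge2$ we know of no earlier series test of this kind, even in a fixed smooth domain. For $n=1$ the test is closely related to the bounds on maximal spacings of Devroye (1981) and Deheuvels (1982). Its form, and the blocking scheme in its proof, follow the criterion for partial maxima of Robbins and Siegmund (1972) and Klass (1985).

Section 2 translates the method into the language of graphs. Section 3 contains the analysis, which ends in Theorem 6. In Section 4 we show that a small change to the method lowers the critical value to 1 in every dimension $n\ge2$.

## 2. Single Linkage

Let $X_1,X_2,\dots$ be independent and uniform on $S$. Fix $\gamma\in(0,1)$ and tolerances $\tau,\upsilon>0$. The method maintains an initially empty set $X^*$ of stationary points in $S$, found by a local search procedure $P$. Iteration $k$ runs as follows.

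**Single Linkage**

*Step 1 (Reduction).* The *reduced sample* consists of the $\lceil\gamma kN\rceil$ points among $X_1,\dots,X_{kN}$ with the smallest function values. All of them are initially unclustered.

*Step 2 (Seed).* If no unclustered point remains, the iteration ends. If a known local minimum has not yet served as a seed in this iteration, it is the next seed. Otherwise the seed is the unclustered point $\bar x$ with the smallest function value. In that case $P$ is applied to $\bar x$ and $X^*$ is updated, unless $\bar x$ is at distance less than $\tau$ from the boundary of $S$ or less than $\upsilon$ from $X^*$.

*Step 3 (Growth).* Beginning with the seed, repeatedly add to the cluster all reduced sample points within distance $r_k$ of one of its members. Then return to Step 2.

A search is counted every time it is started, even from a point that has been used before. The following assumptions hold throughout; both are made by Rinnooy Kan and Timmer (1987a).

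**(A1)** $S$ is convex and compact with nonempty interior, and $f$ is twice continuously differentiable with finitely many stationary points in $S$.

**(A2)** If $P$ is started at distance less than $\upsilon$ from one of these stationary points, then that point is added to $X^*$.

By (A1), $\phi(y)=\Pr[f(X_1)\le y]$ is continuous and strictly increasing on $f(S)$, and ties between function values have probability 0. Define $y_\gamma$ by $\phi(y_\gamma)=\gamma$. Let $M$ be the compact set of points of $S$ at distance at least $\tau$ from the boundary and at least $\upsilon$ from every stationary point in $S$. Since $M$ could be empty, the converse statements need one more condition.

**(A3)** The interior of $M$ contains a point $x_0$ with $f(x_0)=y_\gamma$.

The set $\{f=y_\gamma\}$ disconnects the interior of $S$. If $n\ge2$, no finite set does so, and hence $\{f=y_\gamma\}$ contains a nonstationary interior point of $S$. Thus (A3) holds for all small $\tau$ and $\upsilon$. If $n=1$, the same is true for all but finitely many $\gamma$.

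The known accuracy guarantee, which is not used in our proofs, places no lower bound on $r_k$.

**Proposition 1** (Rinnooy Kan and Timmer, 1987a, Theorem 12). *Under the assumptions of that paper, if $r_k\to0$, then with probability 1 a local minimum is eventually found in each component of $\{x\in S\mid f(x)\le y_\gamma\}$ that receives a sample point.*

To study efficiency, let $Y_t$ be the $\lceil\gamma t\rceil$-th smallest of $f(X_1),\dots,f(X_t)$. Let $G(t,r)$ be the graph on $\{X_i\mid i\le t,\ f(X_i)\le Y_t\}$ in which points at distance at most $r$ are adjacent. The *root* of a component is its point with the smallest function value.

**Lemma 2.** (a) *If $r'\le r$, every root of $G(t,r)$ is a root of $G(t,r')$.*

(b) *In iteration $k$, $P$ is applied only to roots of $G(kN,r_k)$, and at most once to each. The total number of searches started outside $M$ is at most the number of stationary points in $S$.*

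(c) *If $r_k\le r<\upsilon$ and a component of $G(kN,r)$ is contained in $M$, then $P$ is applied to its root in iteration $k$.*

**Proof.** Decreasing $r$ only splits components, which gives (a).

Whenever Step 2 is entered, the clustered sample points form a union of components of $G(kN,r_k)$. The lowest unclustered point is therefore a root. By (A2), every search started outside $M$ adds a new point to $X^*$. This gives (b).

In (c), the root is also the root of a component of $G(kN,r_k)$ contained in $M$. No point of $X^*$ is within distance $r_k$ of this component, so it is clustered only when its root becomes a seed. As the root lies in $M$, $P$ is then applied. □

## 3. The number of local searches

We rescale so that $\operatorname{vol}(S)=1$, and write $B(a,r)$ for a closed ball. For a sample size $m$ and a radius $r$, put

$$\ell=\log m,\qquad v=\theta r^n,\qquad \lambda=mv,\qquad \delta=1/\lceil m^{1/n}\ell^{1-1/n}\rceil .$$

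Let $\mu(m,r)$ denote (2) with $m,\lambda$ in place of $kN,\lambda_k$. Fix constants $0<\sigma_0\le\frac13$ and $\sigma_1\ge5$. We call $(m,r)$ *admissible* if $\sigma_0\ell\le\lambda\le\sigma_1\ell$ and $m$ is sufficiently large.

Positive constants $c,C$ may change from line to line. They depend only on the problem, on $N,\gamma,\tau,\upsilon$, and on $\sigma_0,\sigma_1$. We write $\asymp$ for equality up to such constants, and call a quantity *negligible* if it is $O(m^{-A})$ for every $A$. For admissible pairs,

$$m\delta\asymp(m/\ell)^{1-1/n},\qquad m\delta r^{n-1}\asymp1,\qquad m\delta^n\le1,\qquad r^2=o(\delta). \tag{4}$$

### 3.1. The level of the reduced sample

The gradient $g$ of $f$ does not vanish on $M$. Hence $M$ is covered by finitely many cubes, on each of which some partial derivative is bounded away from 0. By Fubini's theorem, for every interval $J$ and every ball $B(b,\rho)$,

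$$\operatorname{vol}\{x\in M\mid f(x)\in J\}\le C|J|,\qquad \operatorname{vol}\{x\in M\cap B(b,\rho)\mid f(x)\in J\}\le C|J|\rho^{n-1}. \tag{5}$$

Similarly, if $W\subset S$ is a fixed ball centred at a nonstationary point with function value $y_\gamma$, then there is an $\eta>0$ such that

$$\operatorname{vol}\{x\in W\mid f(x)\in J\}\ge c|J|\qquad\text{for } J\subset[y_\gamma-\eta,y_\gamma+\eta]. \tag{6}$$

For $n\ge2$ such a ball exists even without (A3), so that $\phi^{-1}$ is Lipschitz near $\gamma$. Finally, Hoeffding's inequality gives, for each fixed $\varepsilon>0$,

$$\Pr[|Y_t-y_\gamma|>\varepsilon]\le2e^{-c(\varepsilon)t}. \tag{7}$$

We shall have to control $Y_t$ conditionally on the rare event that some region is empty. Suppose that the positions of at most three sample points are prescribed, and that every other point $X_l$ is conditioned to avoid a given set $V_l$. A sample with this law is obtained from an unconditioned one by overwriting the prescribed points and redrawing, uniformly from $S\setminus V_l$, each other $X_l$ that lies in $V_l$. We call this *the coupling*. The next lemma shows that it hardly disturbs the level.

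Put $K=32^n$, and divide $[0,1)$ into *cells* $[q,q+\delta)$, $q=0,\delta,2\delta,\dots$

**Lemma 3.** *Let $n\ge2$, let $m$ be large, and let $m\le m'\le m+m/\ell$.*

(a) *There is an event $\Gamma_m$, whose complement has negligible probability, on which the following holds. For every admissible $(t,r)$ with $t\le m$, no ball of radius $(2K+1)r$ contains more than $\ell^2/4$ of $X_1,\dots,X_t$. Moreover, changing at most $\ell^2$ of $X_1,\dots,X_m$ moves $Y_m$ by at most $\delta/3$.*

(b) *There is a random interval $I$, determined by the original sample, that contains $\phi(Y_t)$ for all $m\le t\le m'$ after any change of at most $\ell^2$ sample points. The probabilities $\pi_q=\Pr[I\text{ meets }[q,q+\delta)]$ satisfy $\sum_q\pi_q\le C$.*

**Proof.** The variables $U_i=\phi(f(X_i))$ are independent and uniform on $[0,1]$. Since $n\ge2$, we have $m\delta\ge c\sqrt{m/\ell}$.

(a) For given $t$, each ball in question that meets $S$ lies in one of $O(t)$ fixed balls of volume $O(t^{-1}\log t)$. The number of points in one of these is binomial with mean $O(\ell)$. It exceeds $\ell^2/4$ with probability at most $(C/\ell)^{\ell^2/4}$, which remains negligible after summation over the balls and over $t$.

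Except with negligible probability, all spacings of $U_1,\dots,U_m$ are at most $\ell^2/m$, and $\phi(Y_m)$ lies well inside the interval on which $\phi^{-1}$ is Lipschitz. Changing $\ell^2$ points moves an order statistic by at most $\ell^2$ ranks. It therefore moves $Y_m$ by at most $C\ell^4/m=o(\delta)$.

(b) Let $U_{t:i}$ be the $i$-th smallest of $U_1,\dots,U_t$. Let $I$ be the smallest interval containing all $U_{t:i}$ with $m\le t\le m'$ and $|i-\gamma t|\le2\ell^2$. It has the required inclusion property.

Put $F_t(x)=\#\{i\le t\mid U_i\le x\}$ and

$$\Xi=\max_{t\le m'}\sup_x|F_t(x)-tx|,\qquad \Xi'=\max_{m\le t\le m'}\sup_x|F_t(x)-F_m(x)-(t-m)x|,$$

with $x$ ranging over $[0,1]$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\sup_x|F_t(x)-tx|^2\le Ct$. The suprema are submartingales in $t$, so Doob's inequality yields $E\Xi\le C\sqrt m$ and $E\Xi'\le C\sqrt{m/\ell}$.

If $x=U_{t:i}$ is an endpoint of $I$, then $F_t(x)=i$. Hence $t|x-\gamma|\le\Xi+2\ell^2$, and

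$$|F_m(x)-\gamma m|\le|i-\gamma t|+\Xi'+(t-m)|x-\gamma|\le A,\qquad A=2\ell^2+\Xi'+\frac{\Xi+2\ell^2}{\ell}.$$

Thus $I$ contains at most $2A+1$ of $U_1,\dots,U_m$, and $EA\le C\sqrt{m/\ell}\le Cm\delta$.

Except with probability at most $\delta^{-1}e^{-m\delta/8}$, every cell contains at least $m\delta/2$ of these variables. In that case $I$ meets at most $2+(4A+2)/(m\delta)$ cells, and it never meets more than $1/\delta$. Taking expectations proves (b). □

### 3.2. An upper bound

Let $R(m,m',r)$ be the number of indices $i$ such that $X_i$ lies in $M$ and is a root of $G(t,r)$ for at least one $t$ with $m\le t\le m'$. We show that a whole block of $m/\ell$ sample sizes obeys the same bound as a single one.

**Lemma 4.** *If $(m,r)$ is admissible and $m\le m'\le m+m/\ell$, then $ER(m,m',r)\le C\mu(m,r)$.*

**Proof.** If $n=1$ and $a\in M$ is a root, the interval of length $r$ on the downhill side of $a$ contains no other point among $X_1,\dots,X_m$. Hence $ER\le m'(1-r)^{m-1}\le Cme^{-\lambda/2}$.

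Let $n\ge2$. By (7) we may assume that all $Y_t$, $m\le t\le m'$, lie in a small fixed neighbourhood of $y_\gamma$. The opposite event contributes a negligible amount, whereas $\mu(m,r)\ge m^{1-\sigma_1}$.

Let $a\in M$ be the root of a component $\mathcal C$ of $G(t,r)$. Define

$$u=\frac{g(a)}{\|g(a)\|},\qquad h(x)=u^{\mathrm T}(x-a),\qquad d=\frac{Y_t-f(a)}{\|g(a)\|}\ge0 .$$

We call $h(x)$ the *height* of $x$. The ball $B=B(a,(2K+1)r)$ lies in $S$. By Taylor's theorem there is a $\kappa=Cr^2$ such that

$$-\kappa\le h(x)\le d+\kappa\qquad\text{for }x\in\mathcal C\cap B, \tag{8}$$

and such that $f(x)\le Y_t$ for all $x\in B$ with $h(x)\le d-\kappa$. Since $\mathcal C$ is a component, it follows that

$$\{x\in B\setminus\mathcal C\mid h(x)\le d-\kappa,\ \operatorname{dist}(x,\mathcal C)\le r\}\ \text{ contains none of }X_1,\dots,X_m. \tag{9}$$

*Case 1: $\mathcal C$ is not contained in $B(a,2Kr)$.* For $j=1,\dots,K$, consider

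$$\Sigma_j=\{x\mid\|x-a\|=2jr,\ h(x)\le d+\kappa\}.$$

This is a spherical cap or a sphere, and it is connected because $n\ge2$. Some edge of $\mathcal C$ leaves $B(a,2jr)$. By (8) this edge meets $\Sigma_j$, so $\Sigma_j$ has a point within distance $r/2$ of $\mathcal C$. Again by (8), the point $a-2jru\in\Sigma_j$ is at distance more than $r$ from $\mathcal C$. Hence some $z_j\in\Sigma_j$ is at distance exactly $3r/4$ from $\mathcal C$.

The $K$ balls $B(z_j-ru/8,\,r/16)$ are disjoint and lie in the set (9). Each contains a ball of radius $r/32$ centred on the lattice $a+(r/(32\sqrt n))\mathbb Z^n$. Given $a$, the number of possible $K$-tuples of such centres is bounded by a constant. The expected number of indices arising in this case, for all $t$ together, is therefore at most

$$Cm'(1-K32^{-n}v)^{m-1}\le Cme^{-\lambda}. \tag{10}$$

*Case 2: $\mathcal C\subset B(a,2Kr)$.* Let $[q,q+\delta)$ be the cell containing $\phi(Y_t)$. Put $y=\phi^{-1}(q)$ and $d_q=(y-f(a))/\|g(a)\|$, so that $d_q\le d\le d_q+C\delta$.

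Let $b\in\mathcal C$ have maximal height $p$, and let $b'\in\mathcal C$ have maximal distance $s$ from the axis $a+\mathbb Ru$. The points $a,b,b'$ need not be distinct. We have

$$0\le p\le d_q+C\delta,\qquad-\kappa\le h(b')\le p,\qquad \operatorname{dist}(b,\text{axis})\le s,\qquad p,s\le2Kr. \tag{11}$$

The component lies in the cylinder $T=\{x\mid-\kappa\le h(x)\le p,\ \operatorname{dist}(x,\text{axis})\le s\}$. By (9), none of $X_1,\dots,X_m$ lies in

$$V=\big[(B(a,r)\cup B(b,r)\cup B(b',r))\cap\{h\le d_q-\kappa\}\big]\setminus T .$$

Both $V$ and the conditions (11) depend only on $(a,b,b',q)$, and not on $t$.

We estimate the volume of $V$ under (11). By (4), moving a bounding hyperplane by $O(\delta)$ changes it by $O(1/m)$. At this cost we replace $d_q-\kappa$ by $D=\max\{d_q,p\}$, and move the base of $T$ to height 0. The resulting set has three parts.

(i) The part above height $p$ contains $B(b,r)\cap\{p<h\le D\}$. The sections of this ball shrink as the height increases, so the volume is at least $\frac12\theta r^{n-1}\min\{r,D-p\}$.

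(ii) Let $\omega\perp u$ be the unit vector pointing from the axis towards $b'$, chosen arbitrarily if $s=0$. The half ball $\{x\in B(b',r)\mid\omega^{\mathrm T}(x-b')>0\}$ misses $T$. By (11), $[0,p]$ contains an interval of length $\min\{p,r/2\}$ lying within $3r/4$ of $h(b')$. At these heights the sections of the half ball have area at least $cr^{n-1}$. Since $p\le2Kr$, the part between heights 0 and $p$ has volume at least $cr^{n-1}p$.

(iii) The part below height 0 contains half of $B(a,r)$, so its volume is at least $v/2$. It also contains $(B(a,r)\cup B(b',r))\cap\{h<0\}$. If $b'$ had height 0, this would be half of the union of two balls with centres at distance $s\le2Kr$, and its volume would be at least $v/2+cr^{n-1}s$. Moving $b'$ to its actual height costs at most $Cr^{n-1}(p+\kappa)$. So the volume is also at least $v/2+cr^{n-1}s-Cr^{n-1}(p+\kappa)$.

Average the two bounds in (iii), giving the second a weight so small that its term in $p$ is absorbed by half of (ii). This yields

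$$\operatorname{vol}(V)\ge\tfrac12v+\tfrac12\theta r^{n-1}\min\{r,D-p\}+cr^{n-1}(p+s)-C/m .$$

By (11), $D\ge|d_q|-C\delta$, and both $\|b-a\|$ and $\|b'-a\|$ are at most $p+s+\kappa$. We use half of the term $cr^{n-1}p$ to pass from $D-p$ to $D$. With (4), we obtain

$$m\operatorname{vol}(V)\ge\min\Big\{\lambda,\ \frac\lambda2+\frac{c|y-f(a)|}{\delta}\Big\}+\frac{c(\|b-a\|+\|b'-a\|)}{\delta}-C. \tag{12}$$

Now fix $q$ and the indices and positions of $a,b,b'$, subject to (11). The other points among $X_1,\dots,X_m$ avoid $V$ with probability at most $Ce^{-m\operatorname{vol}(V)}$. Given that they do, the probability that $\phi(Y_t)\in[q,q+\delta)$ for some $t\in[m,m']$ is at most $\pi_q+\Pr[\Gamma_m^c]$. Indeed, $V\subset B$, so on $\Gamma_m$ the coupling changes at most $\ell^2/4+3$ points, and Lemma 3(b) applies.

Summation over the index and position of $b$, allowing for coincidences, contributes a factor of at most

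$$2+m'\int e^{-c\|b-a\|/\delta}\,db\le2+Cm\delta^n\le C .$$

The same holds for $b'$. By (5), summation over $a$ then gives

$$m'\int_M\big(e^{-\lambda}+e^{-\lambda/2}e^{-c|y-f(a)|/\delta}\big)\,da\le C\big(me^{-\lambda}+m\delta e^{-\lambda/2}\big)\le C\mu(m,r), \tag{13}$$

uniformly in $q$. Finally, $\sum_q(\pi_q+\Pr[\Gamma_m^c])\le C$. Together with (10), this proves the lemma. □

### 3.3. A lower bound

Assume (A3), and fix a ball $W=B(x_0,3\rho)\subset M$. We describe three types of configuration that force a search. Each is specified by a set $W'\subset W$, a *hole* $H(a)$ for $a\in W'$, and two numbers $\alpha$ and $w$.

*Type I* $(n\ge2)$. Here $W'=W$, $H(a)=\{x\in B(a,r)\mid f(x)\le f(a)+\delta\}$, $\alpha=\frac12$ and $w=m\delta$.

*Type II* $(n\ge2)$. Here $W'$ is a fixed closed ball in $W$ on which $f<y_\gamma$, $H(a)=B(a,r)$, $\alpha=1$ and $w=m$.

*Type III* $(n=1)$. After a reflection, $f$ is increasing on $W$. Here $W'=[x_0-2\rho,x_0-\rho]$, $H(a)=[a-r,a]$, $\alpha=\frac12$ and $w=m$.

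A point $X_i=a\in W'$ with $i\le m$ is a *witness* if $H(a)$ contains no other point among $X_1,\dots,X_m$. For Type I we require in addition that

$$f(a)\le Y_m\le f(a)+\delta. \tag{14}$$

For a given type, let $Z$ be the number of witnesses and put $\nu=we^{-\alpha\lambda}$. The sum of $\nu$ over the types available in dimension $n$ is of the order of $\mu(m,r)$. By Taylor's theorem and (4),

$$\operatorname{vol}(H(a))=\alpha v+O(1/m). \tag{15}$$

If $r$ is small and $Y_m$ lies in a suitable fixed neighbourhood of $y_\gamma$, then

$$\text{every witness is the root of a component of }G(m,r)\text{ contained in }W. \tag{16}$$

Indeed, a witness of Type I or II is then an isolated vertex. For Type III, neither $[a-r,a)$ nor $[x_0+\rho,x_0+3\rho]$ contains a vertex, so the component of $a$ lies in $[a,x_0+\rho]$.

**Lemma 5.** *Assume* (A3) *and fix a type. If $(m,r)$ is admissible, then $EZ\ge c\nu$. If $(m_1,r_1)$ and $(m_2,r_2)$ are admissible, with $m_1\le m_2$ and $r_1\ge r_2$, then the corresponding quantities satisfy*

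$$EZ_1Z_2\le C(\nu_1\nu_2+\nu_2e^{-\Delta}),\qquad\Delta=\tfrac12\alpha m_1(v_1-v_2). \tag{17}$$

**Proof.** By (15), the other points avoid $H(a)$ with probability at least $ce^{-\alpha\lambda}$. This proves the first claim for Types II and III. For Type I, the coupling and Lemma 3(a) show that the conditional probability of (14) is at least

$$\Pr\big[\Gamma_m\text{ and }\delta/3\le Y_m-f(a)\le2\delta/3\big].$$

By (6) and (7), the integral of this probability over $a\in W$ is at least $c\delta$, as required.

For (17), fix $X_i=a$ and $X_l=b$ in $W'$, with $i\le m_1$ and $l\le m_2$. The other points must avoid $H_1(a)$ up to time $m_1$, and $H_2(b)$ up to time $m_2$. This has probability at most

$$C\exp\big(-\alpha\lambda_2-m_1\operatorname{vol}(H_1(a)\setminus H_2(b))\big). \tag{18}$$

Call the pair *distant* if $\|a-b\|>2r_1$. The holes are then disjoint, and (18) is at most $Ce^{-\alpha\lambda_1-\alpha\lambda_2}$. For every pair, (15) gives

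$$m_1\operatorname{vol}(H_1(a)\setminus H_2(b))\ge2\Delta-C. \tag{19}$$

Consider Types II and III. Distant pairs contribute at most $C\nu_1\nu_2$. For the other pairs we use $H_2(b)\subset H_1(b)$, which shows that the left side of (19) is also at least $c\|a-b\|/\delta_1$. Averaging the two bounds, we see that (18) is at most $C\exp(-\alpha\lambda_2-\Delta-c\|a-b\|/\delta_1)$. These pairs, including those with $i=l$, therefore contribute at most

$$C(m_1m_2\delta_1^n+m_1)e^{-\alpha\lambda_2-\Delta}\le C\nu_2e^{-\Delta}.$$

For Type I we must take (14) into account. For $j=1,2$, let $\chi_j(x)$ be the indicator of the event

$$\Gamma_{m_j}^c\cup\{|f(x)-Y_{m_j}|\le2\delta_j\}.$$

On $\Gamma_{m_j}$, the coupling changes at most $\ell_j^2/2+2$ of the first $m_j$ points. Hence, given that the holes are avoided, (14) holds at both times with probability at most $E\chi_1(a)\chi_2(b)$, the expectation being unconditional. By (5) and (4), for every sample,

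$$\int_W\chi_j\le C\delta_j+\mathbf 1[\Gamma_{m_j}^c],\qquad\int_{W\cap B(b,2r_1)}\chi_1\le\frac C{m_1}+\mathbf 1[\Gamma_{m_1}^c].$$

Since $\Pr[\Gamma_{m_j}^c]\le m_j^{-2}$, the integral of $E\chi_1(a)\chi_2(b)$ is at most $C\delta_1\delta_2$ over all pairs, and at most $C\delta_2/m_1$ over the pairs that are not distant. So distant pairs contribute at most $C\nu_1\nu_2$. By (18) and (19), the other pairs with $i\ne l$ contribute at most $Cm_2\delta_2e^{-\alpha\lambda_2-2\Delta}$, and those with $i=l$ at most $Cm_1\delta_2e^{-\alpha\lambda_2-2\Delta}$. Both amounts are at most $C\nu_2e^{-\Delta}$. □

Taking the two pairs equal gives $EZ^2\le C(\nu^2+\nu)$. By the Cauchy–Schwarz inequality,

$$\Pr[Z>0]\ge c\min\{1,\nu\}. \tag{20}$$

### 3.4. The critical distance

We can now combine the two bounds.

**Theorem 6.** *Assume* (A1) *and* (A2)*. Let $r_k$ be a deterministic positive sequence, and let $\mu_k$ be given by* (1) *and* (2).

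(i) *If $\mu_k\to0$, then the probability that Single Linkage starts a search in iteration $k$ tends to 0. Under* (A3) *the converse holds.*

(ii) *If $\sum\mu_k<\infty$, then the expected total number of searches is finite. Under* (A3) *the converse holds.*

(iii) *Let $r_k$ be eventually nonincreasing. If the series* (3) *converges, then the total number of searches is finite with probability 1, and the number of distinct starting points has finite expectation. If it diverges and* (A3) *holds, then with probability 1 searches are started from infinitely many distinct points.*

**Proof.** Let $\xi_k$ be the number of searches started in $M$ in iteration $k$. By Lemma 2(b), the remaining searches affect none of the assertions. Throughout, $k$ is large.

Put $\ell_k=\log kN$. Let $\lambda_k'$ be the median of $\ell_k/2$, $\lambda_k$ and $5\ell_k$, and let $r_k'$ and $\mu_k'$ correspond to it through (1) and (2). The pair $(kN,r_k')$ is admissible. Note that

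$$\mu_k\ge1\ \text{ if }\lambda_k\le\ell_k,\qquad\qquad\mu_k\le2k^{-3/2}\ \text{ if }\lambda_k\ge5\ell_k, \tag{21}$$

and likewise for the primed quantities.

If $\mu_k<1$, then $r_k'\le r_k$, and Lemmas 2 and 4 give

$$E\xi_k\le C\mu_k'\le C(\mu_k+k^{-3/2}).$$

If $\lambda_k\le5\ell_k$, then $r_k\le r_k'$. We apply (20) to the type with the largest $\nu$, and use (7), (16) and Lemma 2(c). In view of (21), we find that in all cases, under (A3),

$$\Pr[\xi_k>0]\ge c\min\{1,\mu_k\}-Ck^{-3/2}.$$

These two inequalities prove (i) and (ii).

For (iii), observe that $r_k'$ is eventually nonincreasing, being the median of three such sequences. If $\lambda_k\le\ell_k/2$, then $\lambda_l,\lambda_l'\le\ell_l$ for $k\le l\le2k$. If this happens for infinitely many $k$, then by (21) both (3) and its primed version diverge. Otherwise $r_k'\le r_k$ and $\mu_k\le\mu_k'\le\mu_k+2k^{-3/2}$ eventually. Thus the two series converge together, and when they do, $r_k'\le r_k$ eventually.

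Put $k_j=\lceil e^{\sqrt j}\rceil$ and $m_j=k_jN$, for $j$ large. Then $k_{j+1}-k_j\sim k_j/(2\log k_j)$. For $k_j\le k\le k_{j+1}$, monotonicity gives

$$\lambda'_{k_{j+1}}-C\le\lambda_k'\le\lambda'_{k_j}+C,\qquad\text{and hence}\qquad c\mu'_{k_j}\le\mu_k'\le C\mu'_{k_{j+1}}.$$

The sum of $(\log k)/k$ over such a block is of order 1. Therefore (3) converges if and only if $\sum_j\mu'_{k_j}$ does.

Let $R_j=R(m_j,m_{j+1},r'_{k_{j+1}})$. By Lemma 2(a), it counts every point of $M$ that is a root of $G(kN,r_k')$ for some $k_j\le k\le k_{j+1}$. By Lemma 4,

$$ER_j\le C\mu'_{k_{j+1}}. \tag{22}$$

*Convergence.* If (3) converges, then $\sum ER_j<\infty$. Since $r_k'\le r_k$, every starting point in $M$ used during block $j$ is counted by $R_j$. So the expected number of distinct starting points is finite. Moreover, with probability 1 only finitely many $R_j$ are nonzero, and each block contains finitely many searches.

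*Divergence.* Let (3) diverge and let (A3) hold. From now on, the subscript $j$ on $Z,\nu,w,v$ refers to the pair $(m_j,r'_{k_j})$. Choose a type for which $\sum\nu_j=\infty$. For $i\le j$, put $\Delta_{ij}=\frac12\alpha m_i(v_i-v_j)$.

If $v_j\le v_i/2$, then $\Delta_{ij}\ge\frac1{16}\log m_i$, so that

$$\nu_je^{-\Delta_{ij}}\le\nu_jm_i^{-1/16}. \tag{23}$$

If $v_j>v_i/2$, then $5(\log m_j)/m_j\ge v_j>(\log m_i)/(4m_i)$. This implies $m_j\le Cm_i$ and $w_j\le Cw_i$. It also implies $(m_j-m_i)v_j\ge c(j-i)$, because $m_j-m_i\ge c(j-i)m_i/\log m_i$. Consequently

$$\nu_je^{-2\Delta_{ij}}=\frac{w_j}{w_i}\,\nu_i\,e^{-\alpha(m_j-m_i)v_j}\le C\nu_ie^{-c(j-i)}.$$

Taking the geometric mean with $\nu_j$ gives

$$\nu_je^{-\Delta_{ij}}\le C(\nu_i+\nu_j)e^{-c(j-i)/2}. \tag{24}$$

Let $T_J=\sum_{j\le J}Z_j$ and $s_J=\sum_{j\le J}\nu_j$. Since $\sum m_i^{-1/16}<\infty$, Lemma 5 together with (23) and (24) yields

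$$ET_J\ge cs_J,\qquad ET_J^2\le C(s_J^2+s_J).$$

As $s_J\to\infty$, the Paley–Zygmund inequality shows that $\Pr[T_J\ge\frac12ET_J]$ stays bounded away from 0. Hence, with positive probability, $Z_j>0$ for infinitely many $j$. This event is invariant under finite permutations of the sample, so its probability is 1 by the Hewitt–Savage law.

By (7) and (16), it follows that almost surely, for infinitely many $j$, the graph $G(m_j,r'_{k_j})$ has a component contained in $W$. By Lemma 4, (21) and the Borel–Cantelli lemma, only finitely many of these $j$ have $\lambda'_{k_j}=5\ell_{k_j}$. For the others $r_{k_j}\le r'_{k_j}$, and by Lemma 2(c) a search is started from the root of the component.

Each such root is counted by $R_j$. For fixed $i$ and $m_j\ge i$, symmetry and (22) show that $X_i$ is counted by $R_j$ with probability at most $ER_j/m_j\le Cm_j^{-1/4}$. This is summable in $j$, so almost surely no point is counted infinitely often. The searches therefore have infinitely many distinct starting points. □

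For the usual critical distances the conditions become explicit. Put $\sigma_*=2$ if $n=1$, and $\sigma_*=2-2/n$ if $n\ge2$.

**Corollary 7.** *Assume* (A1) *and* (A2)*. For $\lambda_k=\sigma\log kN$, the following conditions are sufficient, and under* (A3) *they are necessary.*

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| Probability of a search tends to 0 | $\sigma>2$ | $\sigma>1$ | $\sigma\ge2-2/n$ |
| Finitely many searches, with probability 1 | $\sigma>2$ | $\sigma>1$ | $\sigma>2-2/n$ |
| Finite expected number of searches | $\sigma>4$ | $\sigma>3$ | $\sigma>4-2/n$ |

*If $\lambda_k=\sigma_*\log kN+\beta\log\log kN$ for large $k$, then the number of searches is almost surely finite for $\beta>2+2/n$. Under* (A3) *it is almost surely infinite for $\beta\le2+2/n$.*

**Proof.** In both cases $r_k$ is eventually decreasing. The table follows by substitution in (2). In the second case the general term of (3) is of order $k^{-1}(\log k)^{1/n-\beta/2}$, apart from the contribution of $kNe^{-\lambda_k}$ when $n\ge2$. That contribution is summable for $n\ge3$. For $n=2$ it is of order $k^{-1}(\log k)^{1-\beta}$, which is summable once $\beta>2$. □

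## 4. Concluding remarks

For $n\ge3$, the critical value is determined by witnesses of Type I, which lie just below the level $Y_m$. This suggests using the highest points of the reduced sample as links, but not as starting points. Fix $0<\gamma'<\gamma$, and call a point *eligible* at sample size $t$ if it is among the $\lceil\gamma't\rceil$ best.

**Theorem 8.** *Let $n\ge2$, and modify Step 2 so that $P$ is applied only to eligible seeds. Then Theorem 6 holds with $\mu_k=kNe^{-\lambda_k}$, provided that* (A3) *is replaced by the condition that $f<y_{\gamma'}$ at some interior point of $M$. In particular, $\lambda_k=\sigma\log kN$ with $\sigma>1$ gives finitely many searches with probability 1.*

**Proof.** Lemma 2 holds with eligible roots in place of roots. Fix $y_{\gamma'}<y'<y''<y_\gamma$. Except with negligible probability, for all $m\le t\le m'$ the eligible points satisfy $f\le y'$, and $Y_t\ge y''$. In (13) we may therefore restrict attention to $y-f(a)\ge c$, which makes the second term of the integrand negligible. So Lemma 4 holds for eligible roots with the bound $Cme^{-\lambda}$.

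For the lower bound, use only witnesses of Type II, with $W=W'$ a closed ball in $M$ on which $f<y_{\gamma'}$. Except with exponentially small probability, all of them are eligible isolated vertices. Since (21) remains valid, the proof of Theorem 6 applies without further change. □

The price of this change is that components of $\{f\le y_\gamma\}$ lying entirely above $y_{\gamma'}$ eventually receive no searches. Such components do not contain the global minimum.

All our results are asymptotic. The constants in the proofs depend on $f$ and on the dimension, so they do not determine the best critical distance for a given finite sample. Nor do they remove the basic limitation of the method, that one component of the level set may contain several local minima. We have not treated Mode Analysis, for which Rinnooy Kan and Timmer (1987a) give the sufficient condition $\sigma>20$.

## References

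P. Deheuvels, "Strong limiting bounds for maximal uniform spacings," *Annals of Probability* 10 (1982) 1058–1065.

L. Devroye, "Laws of the iterated logarithm for order statistics of uniform spacings," *Annals of Probability* 9 (1981) 860–867.

P. Jaiswal and J. Larson, "Multistart algorithm for identifying all optima of nonconvex stochastic functions," arXiv:2108.13504 (2021).

M.J. Klass, "The Robbins–Siegmund series criterion for partial maxima," *Annals of Probability* 13 (1985) 1369–1370.

J. Larson and S.M. Wild, "Asynchronously parallel optimization solver for finding multiple minima," *Mathematical Programming Computation* 10 (2018) 303–332.

M. Locatelli, "Relaxing the assumptions of the multilevel single linkage algorithm," *Journal of Global Optimization* 13 (1998) 25–42.

M. Locatelli and F. Schoen, "Random Linkage: a family of acceptance/rejection algorithms for global optimisation," *Mathematical Programming* 85 (1999) 379–396.

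M.D. Penrose, "A strong law for the longest edge of the minimal spanning tree," *Annals of Probability* 27 (1999) 246–260.

M.D. Penrose and X. Yang, "Fluctuations of the connectivity threshold and largest nearest-neighbour link," arXiv:2406.00647 (2024).

M.D. Penrose and X. Yang, "On the components of random geometric graphs in the dense limit," arXiv:2501.02676 (2025).

A.H.G. Rinnooy Kan and G.T. Timmer, "Stochastic global optimization methods. Part I: Clustering methods," *Mathematical Programming* 39 (1987a) 27–56.

A.H.G. Rinnooy Kan and G.T. Timmer, "Stochastic global optimization methods. Part II: Multi level methods," *Mathematical Programming* 39 (1987b) 57–78.

H. Robbins and D. Siegmund, "On the law of the iterated logarithm for maxima and minima," in: *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 3 (University of California Press, Berkeley, 1972) pp. 51–70.
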